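# $k$-PCA for Every Norm of the Distances: The Approximation Threshold is $k^{1/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$, an integer $k\ge1$ and a monotone norm $f$ on $\mathbb R^n$, the $k$-subspace problem asks for a $k$-dimensional subspace that minimizes $f$ of its vector of distances to the points. The norms $\ell_2$, $\ell_1$ and $\ell_\infty$ give the subspace mean ($k$-PCA), median and center. Greenhut and Feldman gave a deterministic polynomial-time $\sqrt d$-approximation for the median and left other norms open.

We determine the best factor for general $f$, up to logarithms. A deterministic polynomial-time algorithm achieves $O((k\log n)^{1/3})$ for every monotone norm given by an oracle. Every algorithm that makes polynomially many oracle calls, even a randomized one, loses $\Omega((k/\log n)^{1/3})$. For $z$-convex norms, $1\le z\le2$, the optimal exponent of $k$ is $\frac{2-z}{z(4-z)}$.

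We also show that measuring the distances in an arbitrary norm on $\mathbb R^d$ costs only a further factor of about $\sqrt k$. Hence every mixed norm admits a rank-$k$ approximation with factor $O(k^{5/6}\log^{1/3}n)$.

## 1 Introduction

The input to the $k$-subspace problem is a sequence $P=(p_i)_{i=1}^n$ of points in $\mathbb R^d$ and an integer $k\in[1,d-1]$. A $k$-dimensional linear subspace $S$ ($k$-subspace, for short) has $n$ distances to the points, and a loss function $f$ combines them into one number. The goal is to approximate

$$\mathrm{opt}:=\min_{\dim S=k} f\big(\mathrm{dist}(p_1,S),\dots,\mathrm{dist}(p_n,S)\big).\tag{1}$$

We allow $f$ to be any monotone norm. Besides the $\ell_z$ norms, this covers the sum of the $t$ largest distances, Orlicz norms, and fairness objectives such as the largest average distance over a family of groups.

The distances may themselves be measured in a norm $\nu$ on $\mathbb R^d$. Let $A$ be the matrix with rows $p_i$. Then (1) is the problem of approximating $A$ by a matrix of rank $k$ in the *mixed norm*

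$$\|M\|_{\nu,f}:=f\big(\nu(M_1),\dots,\nu(M_n)\big),$$

where $M_i$ is the $i$th row of $M$.

Greenhut and Feldman [1] treated $\nu=\ell_2$ and $f=\ell_1$, with $k$ part of the input. They obtained a $\sqrt d$-approximation by rounding a convex relaxation. They expected the approach to extend to other norms of the distances, to other mixed norms, and to further convex losses.

**Why is it hard?** The relaxation replaces projection matrices by their convex hull. The average of many projections can be far cheaper than each of them. For $p_i=e_i$, $k=d-1$ and $f=\ell_\infty$, the relaxed value is $1/d$ while $\mathrm{opt}=1/\sqrt d$. So no analysis that compares the output only with the relaxed value can beat a square root.

This paper answers the following question.

**What is the best approximation factor that can be guaranteed in polynomial time for every monotone norm of the distances?**

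## 2 Related Work

**The case $f=\ell_1$.** The known $(1+\varepsilon)$-approximations take time exponential in $k$ [3, 4]. The relaxation used in [1] appeared earlier in the work of Lerman, McCoy, Tropp and Zhang [2]. Running the algorithm of [1] on a coreset of size $\tilde O(k)$ [5, 6] gives a randomized $\tilde O(\sqrt k)$-approximation. The problem is NP-hard [4]. For hyperplanes it contains the $\ell_1\to\ell_2$ distortion of a subspace, which Bhattiprolu [7] showed is hard to approximate within almost polynomial factors, unless NP has randomized quasi-polynomial algorithms.

**The case $f=\ell_z$, $z>2$.** Semidefinite programming gives a constant factor for fixed $z$ [9], and $O(\sqrt{\log n})$ for $z=\infty$ [8].

**General $f$.** Minimum-norm objectives have been studied in clustering and load balancing [10]. We know of no published algorithm for (1) with a general monotone norm and unbounded $k$.

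**Non-Euclidean distances.** For entrywise $\ell_q$ norms there are rank-$k$ approximations with factor $\mathrm{poly}(k,\log n)$ [11, 12, 13, 14]. The factors of about $k^{|1/q-1/2|}$ in [14, 15] require output rank larger than $k$. For $f=\ell_\infty$ and general $\nu$, the value (1) is the Kolmogorov width of $P$. The greedy method of [16] loses about $\sqrt k$ in the *rate of decay* of these widths, which gives no such guarantee at a prescribed $k$.

## 3 Our Contribution

The table lists the exponent of $k$ in the approximation factor, ignoring logarithms. All the algorithms are deterministic, run in polynomial time, and return a subspace of dimension exactly $k$.

| Loss $f$ | Distances | Algorithm | Lower bound |
|---|---|---|---|
| any monotone norm | Euclidean | $1/3$ | $1/3$ |
| $z$-convex, $1\le z\le 2$ | Euclidean | $\frac{2-z}{z(4-z)}$ | $\frac{2-z}{z(4-z)}$ |
| $\ell_z$, $2\le z\le\infty$ | any norm | $1/2$ | $1/2$ |
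| any monotone norm | any norm | $5/6$ | $3/4$ |

The first two rows are the main result (Corollary 7.2 and Theorem 8.1). Already for the median, the first row improves on the $\sqrt d$ of [1] whenever $\log n=o(\sqrt d)$. The last two rows are proved in Section 9. The third covers Kolmogorov widths of finite sets in any normed space, and rank-$k$ approximation in the maximum norm. We leave the gap in the last row open.

The lower bounds count oracle calls and need no complexity assumption. They concern classes of norms, and do not exclude a better factor for one explicit mixed norm.

The upper bounds extend to affine $k$-flats with a loss of $2$. Shifting the optimal flat to pass through its nearest input point at most doubles every distance, so it suffices to try each point as the origin.

**Novelty.** We use the relaxation of [1, 2] in two ways. When its value is far below $\mathrm{opt}$, we can afford a lossy rounding. When its value is close to $\mathrm{opt}$, the cutting planes that certify this reveal a direction correlated with the optimal normal space. One family of cutting planes handles all $z\in[1,2]$. For non-Euclidean distances we give a black-box reduction to the Euclidean case whose loss does not depend on $n$ or $d$.

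Several ingredients are borrowed.

- Rounding groups of eigenvectors with random signs is from [8, 9].
- Convexifying a search over the sphere by fixing one inner product is used in [18].
- Hiding a random set from an oracle follows [19, 20], and hiding a slab follows [21].
- The potential in Section 9 adapts the maximal-volume principle [22] and Ullrich's determinant argument for $s$-numbers [17].
- Appendix B uses perturbation determinants as in [24].

## 4 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A *projection* is an orthogonal projection matrix, and $\Pi_W$ is the projection onto $W$. Powers of vectors are taken entrywise.

A norm $f$ on $\mathbb R^n$ is *monotone* if $|x_i|\le|y_i|$ for all $i$ implies $f(x)\le f(y)$. It is *$z$-convex* if, in addition,

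$$f\big((x^z+y^z)^{1/z}\big)^z\le f(x)^z+f(y)^z\qquad\text{for all }x,y\ge0 .$$

Every monotone norm is $1$-convex, and $\ell_q$ is $z$-convex for $q\ge z$. We assume that $f$ is $z$-convex for a given $z\in[1,2]$, and put

$$\gamma:=\frac1z-\frac12,\qquad \phi(z):=\frac{2-z}{z(4-z)},\qquad \Lambda:=\sqrt{8\ln 2n}.$$

An *oracle* for a norm $f$ receives $y$ and returns $f(y)$ together with a *subgradient*: a vector $w$ with $\langle w,y\rangle=f(y)$ and $|\langle w,x\rangle|\le f(x)$ for all $x$. If $f$ is monotone and $y\ge0$, we may take $w\ge0$.

Running times count oracle calls and operations on real numbers. Elementary functions and eigenvalue (Schur) decompositions are treated as exact polynomial-time primitives.

By rescaling the points we assume $f(e_i)=1$ for all $i$. Then $\|x\|_\infty\le f(x)\le\|x\|_1$.

Until Section 9 the distances are Euclidean, so we may also assume that $P$ spans $\mathbb R^d$ and $d>k$. For $X\in\mathbb R^{d\times d}$, let

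$$\mathrm{cost}(X):=f\big(\|Xp_1\|,\dots,\|Xp_n\|\big).$$

The loss of a subspace $S$ is $\mathrm{cost}(I-\Pi_S)$.

Let $\kappa:=\sigma_1(A)/\sigma_d(A)$ and $\delta:=\sigma_d(A)/\sqrt n$. Every unit vector $x$ has $\|Ax\|_\infty\ge\delta$, and every point has $\|p_i\|\le\sigma_1(A)$. Hence

$$\delta\le\mathrm{opt},\qquad \mathrm{cost}(I)\le n^{3/2}\kappa\,\delta.\tag{2}$$

## 5 Main Algorithm

The algorithm keeps a subspace $W$ of dimension $k+j$, and removes directions from it until $j=0$. Its search space is

$$\mathcal F(W):=\{X=X^T:\ 0\preceq X\preceq\Pi_W,\ \mathrm{trace}(X)=j\}.$$

This is the convex hull of the projections onto $j$-dimensional subspaces of $W$.

Suppose $1\le j\le k$ and $X\in\mathcal F(W)$. Call an eigenvalue of $X$ *large* if it is at least $\beta:=j/(4k)$. Let $b_i$ be the projection of $p_i$ onto the span of the eigenvectors with large eigenvalues, and let $\mathcal I:=\{i:b_i\ne0\}$. Define

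$$s_i:=b_i^TXb_i,\qquad y_i:=\big(\|b_i\|^{z-2}s_i\big)^{1/z},$$

with $y_i:=0$ for $i\notin\mathcal I$. Let $w\ge0$ be a subgradient of $f$ at $y$, and put $v_i:=w_i\,(f(y)/y_i)^{z-1}$ for $i\in\mathcal I$.

We associate three objects with $X$.

- **The cut** is the linear functional
$$\psi_X(Y):=\sum_{i\in\mathcal I}v_i\|b_i\|^{z-2}\big(z\,b_i^TYp_i-(z-1)\,b_i^TYb_i\big).$$
- **The block** is the projection of rank $\lceil j/3\rceil$ constructed in Lemma 6.2.
- **The lines** are projections of rank one, one for each $i\in\mathcal I$. Minimize $f(Ax)$, up to additive error $\delta$, over
$$\{x\in W:\ \langle x,b_i\rangle=\|b_i\|,\ \|x\|\le n\},\tag{3}$$
and take the projection onto the span of the solution.

> **Algorithm 1:** Subspace-Approx$(P,k,f,z)$
>
> 1. If $d\le2k$, set $W:=\mathbb R^d$. Otherwise, minimize $\mathrm{cost}(X)$ over $\mathcal F(\mathbb R^d)$ up to additive error $\delta$, and let $W$ be spanned by eigenvectors for the $2k$ smallest eigenvalues of $X$.
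> 2. While $j:=\dim W-k$ is positive:
>    - (a) Run the ellipsoid method (Appendix A) on $\mathcal F(W)$, with the cuts $\psi_X$ and accuracy $\varepsilon:=n^{-4}\kappa^{-2}$.
>    - (b) Over all visited matrices $X$, let $B$ be the block of least cost and $D$ the line of least cost.
>    - (c) If $j^{1/z}\,\mathrm{cost}(D)<\mathrm{cost}(B)$, set $W:=W\cap\ker D$. Otherwise set $W:=W\cap\ker B$.
> 3. Return $W$.

### 5.1 Algorithm overview

Take $z=1$ and ignore logarithms. Step 1 solves the relaxation of [1, 2], and reduces the dimension to $2k$ at constant cost.

Suppose that $j$ directions remain to be removed, and that the relaxed value is $\theta\cdot\mathrm{opt}$ with $\theta\le1$. A block removes $j/3$ directions at cost about $\theta\sqrt{k/j}\cdot\mathrm{opt}$.

On the other hand, some cut must take a value of about $\theta\cdot\mathrm{opt}$ or more at the optimal projection. This forces one of its vectors $b_i$ to have correlation about $\theta$ with the optimal normal space. Program (3) then finds a single direction of cost about $\mathrm{opt}/\theta$.

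Halving $j$ therefore costs a factor of about

$$\min\Big\{\theta\sqrt{k/j},\ j/\theta\Big\}\le\big(\theta\sqrt{k/j}\big)^{2/3}(j/\theta)^{1/3}=(\theta k)^{1/3}.$$

The worst case is $\theta\approx1$ and $j\approx k^{1/3}$. The lower bound in Section 8 has these parameters.

## 6 Proof of Correctness

The first lemma shows that a cut can be large at a cheap projection only if the projection is correlated with some $b_i$.

**Lemma 6.1 (cuts).** We have $\psi_X(X)=f(y)^z$. Moreover, every projection $\Pi$ satisfies

$$\psi_X(\Pi)\le\theta_X(\Pi)^{2-z}\,\mathrm{cost}(\Pi)^z,\qquad\text{where }\ \theta_X(\Pi):=\max_{i\in\mathcal I}\frac{\|\Pi b_i\|}{\|b_i\|}\le1 .$$

*Proof.* Since $b_i^TXp_i=s_i$, we get

$$\psi_X(X)=\sum_{i\in\mathcal I}v_iy_i^z=f(y)^{z-1}\langle w,y\rangle=f(y)^z.$$

For $\rho\ge0$ and $t\ge0$, $z$-convexity gives

$$\sum_{i\in\mathcal I}w_i(y_i^z+t\rho_i^z)^{1/z}\le f\big((y^z+t\rho^z)^{1/z}\big)\le\big(f(y)^z+tf(\rho)^z\big)^{1/z}.$$

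Equality holds at $t=0$. Comparing derivatives there yields

$$\sum_{i\in\mathcal I}v_i\rho_i^z\le f(\rho)^z.\tag{4}$$

Bernoulli's inequality implies $zab-(z-1)b^2\le a^zb^{2-z}$ for $a,b\ge0$. Take $a=\|\Pi p_i\|$ and $b=\|\Pi b_i\|$, so that $b_i^T\Pi p_i\le ab$. The $i$th term of $\psi_X(\Pi)$ is then at most $v_i\|\Pi p_i\|^z\,\theta_X(\Pi)^{2-z}$. Sum over $i$ and apply (4). ∎

**Lemma 6.2 (blocks).** One can compute, deterministically and in polynomial time, a projection $B$ onto a $\lceil j/3\rceil$-dimensional subspace of $W$ such that

$$\mathrm{cost}(B)\le\Lambda\,\beta^{-\gamma}f(y).$$

*Proof.* Since $\dim W\le2k$, the eigenvalues below $\beta$ sum to at most $j/2$. So the large ones sum to at least $j/2$.

Put the large eigenvalues greedily into groups, closing a group when its sum reaches $1/2$. Each closed group has sum less than $3/2$, and less than $1/2$ is left over. Thus there are more than $(j-1)/3$ groups, and we keep $\lceil j/3\rceil$ of them.

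Let $u_a$ be orthonormal eigenvectors with eigenvalues $\lambda_a$. For signs $\epsilon_a$ and each kept group $h$, put

$$x_h:=\sum_{a\in h}\epsilon_a\sqrt{\lambda_a}\,u_a .$$

These vectors are orthogonal and satisfy $\|x_h\|^2\ge1/2$. The projection $B$ onto their span therefore satisfies

$$\|Bp_i\|^2\le2\sum_h\langle x_h,b_i\rangle^2 .$$

To choose the signs, first let the $\epsilon_a$ be independent standard Gaussians, and consider

$$\Psi:=\sum_{i\in\mathcal I}\mathbb E\exp\Big(\frac1{4s_i}\sum_h\langle x_h,b_i\rangle^2\Big).$$

The variances $s_{ih}$ of $\langle x_h,b_i\rangle$ satisfy $\sum_hs_{ih}\le s_i$. Hence the $i$th term equals $\prod_h(1-s_{ih}/2s_i)^{-1/2}\le\sqrt2$, and $\Psi\le2n$.

Replacing one Gaussian by a uniform random sign does not increase $\Psi$. Indeed, the identity $e^{t^2/2}=\mathbb E\,e^{gt}$, for Gaussian $g$, writes each term as a mixture of exponentials of linear functions of $\epsilon$, and $\cosh t\le e^{t^2/2}$. We can therefore fix the signs one at a time without increasing $\Psi$. At every stage, each term is a product of explicit one-dimensional Gaussian integrals.

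At the end, $\|Bp_i\|^2\le8s_i\ln2n=\Lambda^2s_i$ for every $i$. Finally, $s_i\ge\beta\|b_i\|^2$ gives $y_i\ge\beta^\gamma\sqrt{s_i}$. The lemma follows by monotonicity of $f$. ∎

Together, the two lemmas show that one of the options in Step 2(c) is cheap.

**Lemma 6.3 (one iteration).** Let $\alpha:=(\Lambda k^\gamma)^{2/(4-z)}$. Consider an iteration of Step 2, and write $j=t\alpha^z$. Then

$$\mu_j:=\min\{\mathrm{cost}(B),\ j^{1/z}\mathrm{cost}(D)\}\le8\alpha\,\min\{t,1/t\}^{\gamma^2}\cdot\mathrm{opt}.$$

*Proof.* Let $S^*$ be an optimal $k$-subspace. Then $W\cap(S^*)^\perp$ has dimension at least $j$. Let $\Pi^*$ project onto a $j$-dimensional subspace of it. We have $\Pi^*\in\mathcal F(W)$ and $\mathrm{cost}(\Pi^*)\le\mathrm{opt}$.

By Proposition A.1, there are a visited $X$ and some $X'\in\mathcal F(W)$ with

$$\psi_X(X)\le(1-\varepsilon)\psi_X(\Pi^*)+\varepsilon\,\psi_X(X').$$

Since $X'$ is a convex combination of projections, Lemma 6.1 and (2) give

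$$\varepsilon\,\psi_X(X')\le\varepsilon\,\mathrm{cost}(I)^z\le\mathrm{opt}^z/n.$$

Put $\theta:=\max\{\theta_X(\Pi^*),1/n\}$. By Lemma 6.1, $f(y)^z\le2\theta^{2-z}\mathrm{opt}^z$. Lemma 6.2 now gives

$$\mathrm{cost}(B)\le4\Lambda\,(k\theta^2/j)^\gamma\,\mathrm{opt}.\tag{5}$$

Suppose $\theta=\theta_X(\Pi^*)$, attained at the index $i$. The vector

$$x:=\frac{\|b_i\|}{\|\Pi^*b_i\|^2}\,\Pi^*b_i$$

has length $1/\theta$ and is feasible for (3). It lies in the range of $\Pi^*$, so $f(Ax)\le\mathrm{opt}/\theta$. The computed solution has value at most $\mathrm{opt}/\theta+\delta$ and length at least $1$. Hence $\mathrm{cost}(D)\le2\,\mathrm{opt}/\theta$.

If instead $\theta=1/n$, then (5) and $\Lambda\le2n$ give $\mathrm{cost}(B)\le8\,\mathrm{opt}/\theta$.

In both cases,

$$\frac{\mu_j}{8\,\mathrm{opt}}\le\min\Big\{\Lambda\Big(\frac{k\theta^2}j\Big)^\gamma,\ \frac{j^{1/z}}\theta\Big\}=\alpha\min\Big\{t^{-\gamma}\theta^{2\gamma},\ \frac{t^{1/z}}\theta\Big\}.$$

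For $t\ge1$, the first term in the last minimum is at most $t^{-\gamma}\le t^{-\gamma^2}$. For $t\le1$, the geometric mean of the two terms with weights $z/2$ and $1-z/2$ equals $t^{z\gamma^2}\le t^{\gamma^2}$. ∎

**Theorem 6.4 (correctness of Algorithm 1).** Algorithm 1 returns a $k$-subspace. For fixed $z\in[1,2)$, its loss is

$$O\big(k^{\phi(z)}(\log n)^{1/(4-z)}\big)\cdot\mathrm{opt}.$$

For $z=2$, its loss is $O(\sqrt{\log n\,\log2k})\cdot\mathrm{opt}$.

*Proof.* Each iteration removes between $1$ and $j$ dimensions, so the output $S$ has dimension $k$.

Let $Q_0$ project onto the subspace removed in Step 1. If $d>2k$, then $\mathrm{trace}(I-X)=k$ in that step, so all but the $2k$ smallest eigenvalues of $X$ exceed $1/2$. Thus $\|Q_0p_i\|\le2\|Xp_i\|$, and $\mathrm{cost}(Q_0)\le2(\mathrm{opt}+\delta)\le4\,\mathrm{opt}$.

Let $Q_1,Q_2,\dots$ be the projections removed in Step 2. All the $Q_r$ have mutually orthogonal ranges, so

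$$\mathrm{dist}(p_i,S)=\Big(\sum_r\|Q_rp_i\|^2\Big)^{1/2}\le\Big(\sum_r\|Q_rp_i\|^z\Big)^{1/z}.$$

By $z$-convexity, the $z$th power of the loss is at most $\sum_r\mathrm{cost}(Q_r)^z$.

Consider the iterations with $j\in[2^a,2^{a+1})$. At most two of them remove a block, and each contributes $\mu_j^z$. At most $2^a$ remove a line, and each contributes $\mu_j^z/j$. Together they contribute at most three times the largest $\mu_j^z$ in this range.

For $z<2$, Lemma 6.3 bounds these contributions by a series that decays geometrically on both sides of $j=\alpha^z$. Its sum is $O(\alpha^z)\,\mathrm{opt}^z$. For $z=2$ there are $O(\log2k)$ ranges, each contributing $O(\alpha^2)\,\mathrm{opt}^2$. Finally, $\alpha=O\big(k^{\phi(z)}(\log n)^{1/(4-z)}\big)$. ∎

## 7 Running Time

**Theorem 7.1 (running time).** Algorithm 1 runs in $(n\ln2\kappa)^{O(1)}$ time.

*Proof.* Recall that $k<d\le n$. Within its affine hull, $\mathcal F(W)$ contains the Frobenius ball of radius $1/d$ around $\frac j{k+j}\Pi_W$, and lies in the ball of radius $\sqrt d$. An eigenvalue decomposition provides a separation oracle. By Proposition A.1, Step 2(a) visits $(n\ln2\kappa)^{O(1)}$ matrices.

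Step 1 and program (3) minimize convex functions, over $\mathcal F(\mathbb R^d)$ and over a Euclidean ball, respectively. The oracle for $f$ provides their subgradients. By (2), their values are at most $n^{5/2}\kappa\delta$. Proposition A.1 therefore gives additive error $\delta$ within the stated time.

Step 2 has at most $k$ iterations. ∎

If the input has integer entries in $[-\Delta,\Delta]$, then $\ln\kappa=O(d\ln(n\Delta))$, because $\det(A^TA)\ge1$. Combining Theorems 6.4 and 7.1 gives the main upper bound.

**Corollary 7.2.** For every monotone norm $f$, an $O((k\log n)^{1/3})$-approximation to the Euclidean $k$-subspace problem can be computed deterministically in polynomial time. If $f$ is $z$-convex for a fixed $z\in[1,2]$, the factor is $O(k^{\phi(z)}\log n)$.

## 8 Lower Bound

The exponent $\phi(z)$ cannot be improved, even with unlimited computation between oracle calls.

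**Theorem 8.1.** There is an absolute constant $c>0$ such that the following holds for all $z\in[1,2]$ and $k,Q\ge1$. For every randomized algorithm that makes at most $Q$ oracle calls, there is an instance with $n=d\le2k$ and a $z$-convex norm $f$ on which, with probability at least $0.9$, the loss of the output is at least

$$c\,(k/\log2Q)^{\phi(z)}\cdot\mathrm{opt}.$$

*Proof.* Let $L:=\lceil\log_2(10(Q+1))\rceil$. We may assume $k\ge L$, since otherwise the claim is trivial for small $c$. Put

$$j:=\big\lceil L\,(k/L)^{\frac{2-z}{4-z}}\big\rceil\le k,\qquad n=d:=k+j,\qquad h:=\Big\lfloor\frac{Ln}{6j}\Big\rfloor\ge\frac{Ln}{12j}.$$

The points are $p_i:=e_i$. For $J\subseteq[n]$, define

$$f_J(\rho):=\max\{\|\rho_T\|_z:\ T\subseteq[n],\ |T|\le h,\ |T\cap J|\le L\},\tag{6}$$

where $\rho_T$ is the restriction of $\rho$ to $T$. This is a $z$-convex norm.

Let $J$ be a uniformly random set of size $j$. The span of $\{e_i:i\notin J\}$ shows that $\mathrm{opt}^z\le L$ for $f_J$.

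*The oracle hides $J$.* For a fixed $T$ with $|T|\le h$,

$$\Pr[\,|T\cap J|\ge L\,]\le\binom hL\Big(\frac jn\Big)^L\le\Big(\frac{ehj}{Ln}\Big)^L\le2^{-L}.\tag{7}$$

Run the algorithm on $f_\emptyset$. Answer each query using a maximizing set $T$ and a subgradient of $\|\rho_T\|_z$. Treat the distance vector of the output as one more query. This run does not depend on $J$.

By (7), with probability at least $0.9$, all the sets used satisfy $|T\cap J|\le L$. In that event every answer is also correct for $f_J$. Let the oracle for $f_J$ give these answers whenever they are correct. In the same event, the algorithm then returns the same subspace on $f_J$, with the same loss.

*Every subspace is expensive for $f_\emptyset$.* Let $\rho_1\ge\dots\ge\rho_n$ be the sorted distances to a $k$-subspace. Their squares form the diagonal of a projection of rank $j$. So $\rho_i\le1$ and $\sum_i\rho_i^2=j$.

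If $\sum_{i\le h}\rho_i^2\ge j/2$, then $f_\emptyset(\rho)^z\ge j/2$. Otherwise $\rho_h^2\ge j/(2n)$, and $f_\emptyset(\rho)^z\ge h\,(j/2n)^{z/2}$. Hence

$$\frac{f_\emptyset(\rho)^z}{L}\ge\min\Big\{\frac j{2L},\ \frac1{24}\Big(\frac nj\Big)^{1-z/2}\Big\}=\Omega\Big((k/L)^{\frac{2-z}{4-z}}\Big).$$

Take $z$th roots, and fix $J$ by averaging. ∎

## 9 Non-Euclidean Distances

Now the distances are measured in an arbitrary norm $\nu$ on $\mathbb R^d$, also given by an oracle. The points need not span $\mathbb R^d$. Let

$$\mathrm{opt}_r:=\min_{\mathrm{rank}(B)\le r}\|A-B\|_{\nu,f},$$

so that $\mathrm{opt}=\mathrm{opt}_k$. We may assume $\mathrm{rank}(A)>k$. Put $m:=\min\{2k,\mathrm{rank}(A)\}$.

Approximating $\nu$ by an ellipsoid would lose $\sqrt d$. Instead, we search for an $m$-dimensional Euclidean image of the points that can be lifted back with loss about $\sqrt k$.

### 9.1 Reduction to the Euclidean case

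Let $F$ have $n$ rows and $G$ have $d$ rows. The pair $(F,G)$ is *admissible* if

$$\sum_i\|F_i\|\,\rho_i\le f(\rho)\ \text{ for all }\rho\ge0,\qquad\|G^Tx\|\le\nu(x)\ \text{ for all }x .$$

In this case $F^TMG=\sum_iF_i(G^TM_i)^T$ has trace norm at most $\|M\|_{\nu,f}$. Therefore

$$\sum_{i>r}\sigma_i(F^TAG)\le\mathrm{opt}_r\qquad\text{for all }r\ge0.\tag{8}$$

The *volume* of the pair is $\prod_{i\le m}\sigma_i(F^TAG)$. To *truncate* the pair, multiply $F$ and $G$ on the right by the top $m$ left and right singular vectors of $F^TAG$, respectively. This preserves admissibility and volume, and leaves $m$ columns in each matrix.

For $R\in\mathbb R^{n\times d}$, let $g_i$ be a subgradient of $\nu$ at $R_i$, and let $w\ge0$ be a subgradient of $f$ at $(\nu(R_i))_i$. Define $T(R)\in\mathbb R^{n\times n}$ by

$$T(R)_{il}:=w_i\langle R_i,g_l\rangle.$$

Its trace is $\|R\|_{\nu,f}$. Order its eigenvalues as $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with conjugate pairs adjacent. Call $j$ *proper* if $\lambda_j\ne0$ and the first $j$ eigenvalues do not split such a pair.

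**Lemma 9.1.** For every proper $j$, one can compute in polynomial time an admissible pair $(F',G')$, each with $j$ columns, such that

$$|\det(F'^TRG')|\ge\big(|\lambda_j|/\sqrt{2j}\big)^j.$$

*Proof.* The real Schur form gives $V\in\mathbb R^{n\times j}$ of rank $j$ with $V^TT(R)=CV^T$, where $C$ has eigenvalues $\lambda_1,\dots,\lambda_j$.

Khachiyan's algorithm [23] computes, in polynomially many operations, a probability vector $\mu$ such that

$$V_i^T\Big(\sum_l\mu_lV_lV_l^T\Big)^{-1}V_i\le2j\qquad\text{for all }i.$$

After a change of basis in $\mathbb R^j$, we may thus assume that $\|V_i\|\le1$ and $\sum_l\mu_lV_lV_l^T=I/(2j)$. Set

$$F'_i:=w_iV_i,\qquad G':=\sqrt{2j}\sum_l\mu_l\,g_lV_l^T.$$

The condition on $F'$ holds because $\|F'_i\|\le w_i$. For a unit vector $u$, the Cauchy–Schwarz inequality gives

$$u^TG'^Tx=\sqrt{2j}\sum_l\mu_l\langle V_l,u\rangle\langle g_l,x\rangle\le\nu(x).$$

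So the pair is admissible. Finally,

$$F'^TRG'=\sqrt{2j}\,V^TT(R)\,\mathrm{diag}(\mu)V=C/\sqrt{2j}.\qquad∎$$

The next lemma shows that if these determinants are all small, then so is $R$.

**Lemma 9.2.** Suppose $\mathrm{rank}(R-E)\le3k$ and $\|E\|_{\nu,f}\le1$. Suppose also that $|\lambda_j|\le142\sqrt k/j$ for all $j\le2k$. Then $\|R\|_{\nu,f}=O(\sqrt k\log2k)$.

*Proof.* Assume $\tau:=\|R\|_{\nu,f}>0$. Put $\pi_i:=w_i(\nu(E_i)+\nu(R_i)/\tau)$, so that $\sum_i\pi_i\le2$. An index with $\pi_i=0$ gives a zero row of $T(R)$, and deleting it removes only a zero eigenvalue. So assume all $\pi_i>0$, and define

$$\hat T_{il}:=w_i\langle R_i,g_l\rangle\sqrt{\pi_l/\pi_i},\qquad \hat E_{il}:=w_i\langle E_i,g_l\rangle\sqrt{\pi_l/\pi_i}.$$

Then $\hat T$ is similar to $T(R)$, and $\mathrm{rank}(\hat T-\hat E)\le3k$. The entries satisfy $|\hat T_{il}|\le\tau\sqrt{\pi_i\pi_l}$ and $|\hat E_{il}|\le\sqrt{\pi_i\pi_l}$. Hence

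$$\|\hat T\|_F\le2\tau,\qquad\|\hat E\|_F\le2,\qquad|\mathrm{trace}(\hat E)|\le2.$$

Let $T_1$ be $\hat E$ minus its rank-$k$ truncated singular value decomposition. Then $\|T_1\|\le\eta:=2/\sqrt k$ and $|\mathrm{trace}(T_1)|\le2+2\sqrt k$. The matrix $T_0:=\hat T-T_1$ has rank at most $4k$ and norm at most $2\tau+2$.

Apply Lemma B.1, in which $N=O(k\ln(2k+\tau))$. Using $|\lambda_j|\le|\lambda_{2k}|$ for $j>2k$, we get

$$\tau\le2+2\sqrt k+6\eta N+142\sqrt k\Big(1+\ln2k+\frac N{2k}\Big)=O\big(\sqrt k\ln(2k+\tau)\big).$$

This implies the claim. ∎

> **Algorithm 2:** Mixed-Norm-Approx$(A,k,f,\nu)$
>
> 1. Set $R:=A$ and repeat the following $m$ times. Choose $i$ maximizing $\nu(R_i)$, take a subgradient $g$ of $\nu$ at $R_i$, and set $R:=R-Rg\,e_i^TR/\nu(R_i)$. Let the columns of $F$ be the chosen vectors $e_i/m$, and the columns of $G$ the chosen vectors $g/\sqrt m$.
> 2. Set $K:=(F^TAG)^{-1}F^TA$ and $R:=A-AGK$.
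> 3. Run a Euclidean algorithm on the points $G^Tp_i\in\mathbb R^m$, and let $\Pi$ project onto its output. Put $c_i:=(I-\Pi)G^Tp_i$, and let $h_i$ be a subgradient of $\nu$ at $K^Tc_i$.
> 4. Form the following candidate pairs.
>    - (a) $\big(F,\ [\sqrt{1-t}\,G\mid\sqrt t\,h_i]\big)$ with $t=\frac1{m+1}$, for each $i$.
>    - (b) $\big([(1-t)F\mid tF'],\ [\sqrt{1-t}\,G\mid\sqrt t\,G']\big)$ with $t=\frac j{m+j}$, for each proper $j\le m+1$, where $(F',G')$ is given by Lemma 9.1.
> 5. If some candidate has at least twice the volume of $(F,G)$, replace $(F,G)$ by its truncation and go to Step 2. Otherwise, return the row space of $AG\Pi K$.

**Theorem 9.3.** If Step 3 uses an $\alpha$-approximation for the norm $f$, then Algorithm 2 is an $O(\sqrt k\,(\alpha+\log2k))$-approximation. It performs $O(k\log n)$ rounds.

*Proof.* The initial pair and all candidates are admissible, directly from the definition.

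*Number of rounds.* After $r$ repetitions in Step 1, $A-R$ has rank at most $r$. So the next pivot $\nu(R_i)$ is at least $\mathrm{opt}_r/n$. By the Schur complement formula, the initial volume is at least

$$(nm^{3/2})^{-m}\prod_{r<m}\mathrm{opt}_r>0.$$

By (8), no admissible pair has volume above $\prod_{r<m}\mathrm{opt}_r$. The volume can therefore double only $O(k\log n)$ times. Consider now the last round.

*The lift is cheap.* For a candidate $(F,\tilde G)$ of type (a), we have

$$F^TA\tilde G=(F^TAG)\,[\sqrt{1-t}\,I\mid\sqrt t\,Kh_i].$$

So the volume changes by the factor $(1-t)^{m/2}(1+\|Kh_i\|^2/m)^{1/2}$. This factor is less than $2$ and $(1-t)^m\ge1/e$, so $\|Kh_i\|^2\le10m$. Hence

$$\nu(K^Tc_i)=\langle Kh_i,c_i\rangle\le\sqrt{10m}\,\|c_i\|.$$

Since $\|G^Tx\|\le\nu(x)$, the Euclidean optimum in Step 3 is at most $\mathrm{opt}$. Therefore

$$\|AG(I-\Pi)K\|_{\nu,f}\le\sqrt{10m}\,\alpha\cdot\mathrm{opt}.\tag{9}$$

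*The residual is small.* If $m=\mathrm{rank}(A)$, then $R=0$. Otherwise $m=2k$. For a candidate $(\tilde F,\tilde G)$ of type (b), the Schur complement formula gives

$$\det(\tilde F^TA\tilde G)=(1-t)^{3m/2}\,t^{3j/2}\det(F^TAG)\det(F'^TRG').$$

Here $(1-t)^m\ge e^{-j}$ and $t\ge j/(5k)$. By (8) with $r=k$, each of the last $j$ singular values of $\tilde F^TA\tilde G$ is at most $\mathrm{opt}/k$. So the volume changes by a factor of at least

$$\left(\Big(\frac j{5ek}\Big)^{3/2}\frac{|\lambda_j|}{\sqrt{2j}}\cdot\frac k{\mathrm{opt}}\right)^j\ge\left(\frac{j\,|\lambda_j|}{71\sqrt k\cdot\mathrm{opt}}\right)^j.$$

This factor is less than $2$. Hence $|\lambda_j|\le142\sqrt k\cdot\mathrm{opt}/j$ for every proper $j\le m+1$.

If $j\le m$ is not proper, then either $\lambda_j=0$, or $j+1$ is proper and $|\lambda_j|=|\lambda_{j+1}|$. So the bound holds for every $j\le m$.

Let $E$ be the residual of an optimal rank-$k$ approximation. Then $\mathrm{rank}(R-E)\le3k$. After scaling, Lemma 9.2 gives

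$$\|R\|_{\nu,f}=O(\sqrt k\log2k)\cdot\mathrm{opt}.\tag{10}$$

Since $A-AG\Pi K=R+AG(I-\Pi)K$, the theorem follows from (9) and (10). ∎

**Corollary 9.4.** For every norm $\nu$ and every monotone norm $f$, a rank-$k$ approximation in $\|\cdot\|_{\nu,f}$ with factor $O(k^{5/6}\log^{1/3}n)$ can be computed deterministically. If $f$ is $2$-convex, in particular if $f=\ell_z$ with $2\le z\le\infty$, the factor is $O(\sqrt{k\log n\,\log2k})$. The running time is polynomial in $n$, $d$ and $\ln(2\,\mathrm{opt}_0/\mathrm{opt}_{m-1})$.

*Proof.* Use Algorithm 1 in Step 3. It remains to bound the condition number of $AG$. We have $\sigma_1(AG)\le n\cdot\mathrm{opt}_0$ and $\|F\|\le\sqrt n$. The lower bound on the volume and (8) give

$$\sigma_m(F^TAG)\ge(nm^{3/2})^{-m}\,\mathrm{opt}_{m-1}.$$

Now apply Theorem 7.1. ∎

If $A$ has integer entries in $[-\Delta,\Delta]$ and $\nu$ is within a factor $\Delta$ of the Euclidean norm, this running time is polynomial in $n$, $d$ and $\ln\Delta$.

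### 9.2 Lower bounds

**Theorem 9.5.** Each of the following holds for infinitely many $k$, with $n=d\le2k$. Every randomized algorithm that makes at most $Q$ oracle calls has, on some instance and with probability at least $0.9$, approximation factor

1. $\Omega(\sqrt k/\log(nQ))$, when $\nu$ is arbitrary and $f=\ell_z$ for any given $z\in[1,\infty]$;
2. $\Omega(k^{3/4}/\log^2(nQ))$, when $\nu$ is arbitrary and $f$ is an arbitrary monotone norm.

*Proof.* Let $j\ge4$ be a power of two. Put $n:=j$ in case 1 and $n:=j^2$ in case 2. Let $p_i:=e_i$ and $k:=n-j/2$. Let $L:=\lceil C\log(nQ)\rceil$ for a sufficiently large constant $C$.

Choose a uniformly random $J\subseteq[n]$ of size $j$. Let $H$ be the Sylvester–Hadamard matrix of order $j$, and let $D$ be a diagonal matrix of independent random signs. Let $E$ equal $DHD/\sqrt j$ on $J\times J$ and vanish elsewhere. This block is symmetric and orthogonal with trace zero, so $\mathrm{rank}(I-E)=k$. Define

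$$\mathcal B:=\{g:\ \|g\|_\infty\le\sqrt j,\ \|g\|\le\sqrt n\},\qquad\nu(x):=\max\{\langle g,x\rangle:\ g\in\mathcal B,\ \|Eg\|_\infty\le2L\}.$$

In case 2, let $f$ be the norm $f_J$ of (6) with $z=1$ and $h=j$.

Every row of $E$ has $\nu$-norm at most $2L$. So $\mathrm{opt}\le2Lj^{1/z}$ in case 1, and $\mathrm{opt}\le2L^2$ in case 2.

*The oracles hide $E$.* Fix $g\in\mathcal B$. The sum $\sum_{i\in J}g_i^2/j$ has terms in $[0,1]$ and mean at most $1$. By the Chernoff bound for sampling without replacement, it exceeds $L$ with probability at most $2^{-L}$. When it does not, Hoeffding's inequality shows that each entry of $Eg$ exceeds $2L$ in absolute value with probability at most $2e^{-2L}$. Hence

$$\Pr[\,\|Eg\|_\infty>2L\,]\le3n\,2^{-L}.\tag{11}$$

As in Theorem 8.1, run the algorithm with the constraints involving $E$ and $J$ omitted from the oracles. Let $S$ be its output.

*Many points are far from $S$.* We build a set $U$ of $j/4$ indices, starting from the empty set. While $|U|<j/4$, the vectors of $S^\perp$ that vanish on $U$ form a subspace of dimension at least $j/4$. The projection onto it has a diagonal entry of at least $j/(4n)$. So it contains a vector $g$ with $\|g\|_\infty=\sqrt j/2$ and $\|g\|\le\sqrt n$. Record this $g\in\mathcal B$, and add to $U$ an index at which $|g_i|=\sqrt j/2$.

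None of these choices depends on $J$ or $D$. By (7) and (11), with probability at least $0.9$ all of the following hold:

- every oracle answer is correct for $\nu$ and $f$;
- every recorded $g$ satisfies $\|Eg\|_\infty\le2L$;
- in case 2, $|U\cap J|\le L$.

In that event, the recorded vectors show that each $e_i$ with $i\in U$ has $\nu$-distance at least $\sqrt j/2$ from $S$. The loss is thus at least $(j/4)^{1/z}\sqrt j/2$ in case 1, and at least $j^{3/2}/8$ in case 2. Divide by the bounds on $\mathrm{opt}$, and fix $J$ and $D$ by averaging. ∎

## Appendix A: The Ellipsoid Method

We use the standard method [25] in a form where the cuts need not come from a convex function.

**Proposition A.1.** Let $\mathcal K\subseteq\mathbb R^N$ be a convex body with a separation oracle. Suppose that it contains a ball of radius $r$ and lies in a given ball of radius $R$. Suppose that a linear functional $\psi_x$ can be computed for every $x\in\mathcal K$, and let $\varepsilon\in(0,1)$. In $O(N^2\ln\frac{2R}{r\varepsilon})$ steps, the ellipsoid method visits points of $\mathcal K$ with the following property. For every $x^*\in\mathcal K$, there are a visited $x$ and some $x'\in\mathcal K$ with

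$$\psi_x(x)\le(1-\varepsilon)\psi_x(x^*)+\varepsilon\,\psi_x(x').$$

*Proof.* At a center $x\notin\mathcal K$, cut with the separation oracle. At a center $x\in\mathcal K$, keep the half-space $\{\psi_x\le\psi_x(x)\}$. If $\psi_x$ is constant on $\mathcal K$, stop, since $x$ already has the required property.

Each step multiplies the volume of the ellipsoid by at most $e^{-1/(2N+2)}$. After the stated number of steps, this volume is less than that of $(1-\varepsilon)x^*+\varepsilon\mathcal K$. So some point of this set has been cut off. That point lies in $\mathcal K$, so it was cut off by some $\psi_x$. ∎

If $\psi_x$ is a subgradient of a convex function, it follows that the best visited point is optimal up to $\varepsilon$ times the range of the function on $\mathcal K$.

## Appendix B: The Trace of a Low-Rank Perturbation

**Lemma B.1.** Let $T=T_0+T_1$ be square matrices with $\mathrm{rank}(T_0)\le r$ and $\|T_1\|\le\eta$, where $\eta>0$. Let $|\lambda_1|\ge|\lambda_2|\ge\cdots$ be the eigenvalues of $T$, and let $N:=r\ln(1+\|T_0\|/\eta)$. Then

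$$|\mathrm{trace}(T_0)|\le6\eta N+\sum_{j\le N}|\lambda_j|.$$

*Proof.* Scale so that $\eta=1/2$. On the closed unit disc, define

$$h(\zeta):=\frac{\det(I-\zeta T)}{\det(I-\zeta T_1)}=\det\big(I-\zeta(I-\zeta T_1)^{-1}T_0\big).$$

This function is holomorphic, with $h(0)=1$ and $h'(0)=-\mathrm{trace}(T_0)$. It satisfies $|h|\le(1+2\|T_0\|)^r=e^N$. Its zeros in the open disc are the numbers $1/\lambda_j$ with $s_j:=\ln|\lambda_j|>0$. The sums below run over these $j$.

Write $h=bu$, where $b$ is the Blaschke product of these zeros. Then $u$ has no zeros in the open disc, and $|u|\le e^N$. In particular,

$$\sum_js_j=\ln|u(0)|\le N.$$

The function $N-\log u$ has nonnegative real part. By Carathéodory's inequality,

$$|u'(0)/u(0)|\le2\Big(N-\sum_js_j\Big).$$

Direct differentiation gives $|b'(0)/b(0)|\le\sum_j2\sinh s_j$. Hence

$$|\mathrm{trace}(T_0)|\le2N+\sum_j(2\sinh s_j-2s_j).$$

A term with $s_j\le1$ is at most $s_j$, so these terms sum to at most $N$. There are at most $N$ terms with $s_j>1$, and each is at most $|\lambda_j|$. The total is at most $3N+\sum_{j\le N}|\lambda_j|$. ∎
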